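# On the Exact Value of Memory for Forecasting Under-Resolved PDEs with Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operators that read past frames forecast coarse PDE data better than Markovian ones, and experiments tie the gain to the energy of the unresolved modes. We compute the least mean squared one-step error of *any* model that reads $K$ frames, to leading order as the resolution $f\to\infty$ at fixed frame times, for two nonlinear problems.

The first is the inviscid Burgers' equation, or any uniformly convex scalar conservation law on the circle, with smooth nondegenerate Gaussian data and exact grid samples. The error is determined by the merger history of the shocks. As the frame times approach one another, it becomes $\pi^2/(3(K+1))$ times the unresolved energy.

The second is the unforced 2D Navier–Stokes equation with viscosity $O(f^{-2})$, power-law Gaussian vorticity conditioned to a Hölder ball, and noise comparable to the sub-grid fluctuations. The error is that of an interpolation problem on $K$ randomly shifted lattices, deformed by the flow.

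In both cases, with point samples and negligible viscosity, $K$ frames in a fixed time window are worth, up to constants, one frame with $K$ times as many points. Spectrally filtered frames behave differently: for Fourier-truncated Burgers' data, a Markovian model already removes the whole leading-order error.

## 1 Introduction

Time-dependent partial differential equations (PDEs) are increasingly forecast by neural operators trained on simulated trajectories (Li et al., 2021). A basic design choice is whether the model is Markovian, reading only the latest frame, or also reads earlier ones.

Buitrago Ruiz et al. (2024) found that memory helps when frames are coarse or noisy, lowering the error by up to a factor of six. In their experiments the error falls with the length of the memory window. The gain also tracks $\omega_f$, the fraction of energy above the Nyquist frequency, which they offer as a rule of thumb. Their theorem concerns a linear PDE and shows that two particular reduced equations, with and without the Mori–Zwanzig memory term, can be far apart. This leaves open how well the *best* Markovian model does on a nonlinear PDE, and how much each further frame is worth.

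We answer both questions in a high-resolution limit. We study the Bayes risk, which is the error that one-step least-squares training attains with unlimited data and capacity. The lower bounds therefore apply to every architecture. The mechanism is the same in both problems: the flow carries unresolved structure across the grid, so that each frame samples it at a new offset. Our contributions are as follows:

- For convex scalar conservation laws with smooth nondegenerate Gaussian data, we find the exact leading term of the risk for every $K$ (Theorem 1). For nearby frames, the gain over the best Markovian model is $\frac{\pi^2}{6}\frac{K-1}{K+1}$ times the unresolved energy (Corollary 1). This proves the $\omega_f$ rule in this setting, with its constant.
- For the same equations, a model that retains the initial frame beats every Markovian model by an unbounded factor. Under Fourier truncation the $\omega_f$ rule fails (Proposition 1).
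- For unforced 2D Navier–Stokes under Assumption 2, one formula gives the leading term as a function of the window, the noise, the rescaled viscosity and the sensor (Theorem 2). It separates the benefit due to aliasing from the benefit due to exchange between resolved and unresolved modes (Corollary 2).

## 2 Related Work

Optimal closure through conditional expectation goes back to Langford & Moser (1999) and Chorin et al. (2000). For neural operators, Hur et al. (2026) show that the memory gain caused by spectral projection vanishes at high resolution. Armegioiu (2026) uses the monotonicity of the Bayes risk under conditioning, and Kong (2026) uses exact risks for a linear field. Delay embedding (Takens, 1981) concerns finite-dimensional state sets and generic observables. Reza & Faraji (2026) give conditions under which histories can replace sensors. Nickl & Titi (2024) prove posterior consistency for Navier–Stokes at fixed viscosity. We know of no earlier exact asymptotics for the risk of a nonlinear PDE as a function of memory length.

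The idea that advection and aliasing allow super-resolution appears in filtering (Keating et al., 2012). A trade-off between space and time samples for linear systems appears in dynamical sampling (Aldroubi et al., 2013).

Our proofs use several classical tools. For shocks, these are generic regularity (Schaeffer, 1973), first variations of shock positions (Bressan & Marson, 1995), sub-cell resolution (Harten, 1989), edge detection from Fourier data (Gelb & Tadmor, 1999), and non-regular estimation (Ibragimov & Has'minskii, 1981). For Navier–Stokes, they are the duality between splines and kriging (Duchon, 1977; Stein, 1999), the van Trees inequality (Gill & Levit, 1995), and analyticity of the Lagrangian Euler equation (Serfati, 1995; Shnirelman, 2012).

## 3 Preliminaries

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For an integer resolution $f$, set $h=1/f$ and $\mathbb G_f=h\mathbb Z^d/\mathbb Z^d$, and let $\|v\|_f^2=h^d\sum_{x\in\mathbb G_f}v(x)^2$. Fourier transforms use $e^{-2\pi i\xi\cdot x}$, and $\{\cdot\}$ denotes the fractional part. We fix times
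$$0<t_1<\dots<t_K<t_{K+1}=T .$$

**Definition 1 (Risk with memory $K$).** Let $W_j$ be the noise-free frame at time $t_j$, and let $Y_j$ be the observed frame. Then
$$\mathcal R_K(f)=\inf_G\ \mathbb E\,\|G(Y_1,\dots,Y_K)-W_{K+1}\|_f^2 ,$$
where $G$ ranges over all measurable maps. The Markovian risk is the case $K=1$.

**Definition 2 (Unresolved energy).** For a random solution $u$ on $\mathbb T$, let
$$\Omega_f=\mathbb E\sum_{|n|>f/2}|\hat u(T,n)|^2 .$$
This is the mean of the numerator of $\omega_f$.

## 4 Conservation Laws (1D): Memory in Low Resolution

Consider entropy solutions of $\partial_tu+\partial_xF(u)=0$ on $\mathbb T$, with frames $Y_j=W_j=u(t_j)|_{\mathbb G_f}$. Burgers' equation is the case $F(u)=u^2/2$.

**Assumption 1.** The flux is smooth, with $F''\ge c_0>0$. The datum $u_0$ is a centered stationary Gaussian field. Its Fourier coefficients, including the mean, have variances between $C^{-1}(1+|n|)^{-q}$ and $C(1+|n|)^{-8}$, for some $C$ and $q$.

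By Lemma 1 below, the set $\mathcal V_j$ of shocks at time $t_j$ is almost surely finite. A shock $S$ has a position $X_S$, a jump $J_S>0$, and an interval $I_S$ of initial points that it has absorbed.

**Definition 3 (Merger functional).** For $\zeta\in\mathbb R^{\mathcal V_1}$ and a shock $S$ in any frame, let $\zeta_S$ be the sum of $\zeta_a$ over those $a\in\mathcal V_1$ with $I_a\subset I_S$. Let $U_S$ be independent and uniform on $[0,1)$. Given $U$, let $\zeta$ be uniform on the polytope
$$\Pi(U)=\{\zeta:\ 0\le U_S+\zeta_S/J_S<1\ \text{ for all } S\in\mathcal V_1\cup\dots\cup\mathcal V_K\}.$$
Define
$$\mathcal G_K(u_0)=\frac12\sum_{S\in\mathcal V_{K+1}}J_S\,\mathbb E_{U,\zeta}|\zeta_S| .$$

**Theorem 1 (Value of memory for shocks).** Under Assumption 1,
$$\lim_{f\to\infty}f\,\mathcal R_K(f)=\mathbb E\,\mathcal G_K(u_0).$$

**Corollary 1.** Under Assumption 1:

(a) There is $c>0$, depending only on $F$, the law of $u_0$, $t_1$ and $T$, such that
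$$\frac{c}{K+1}\le\mathbb E\,\mathcal G_K\le\frac{2}{c_0^2\,T\,(t_1+\dots+t_K)} .$$

(b) For fixed $K$ and $T$,
$$\lim_{t_1\uparrow T}\ \lim_{f\to\infty}\frac{\mathcal R_K(f)}{\Omega_f}=\frac{\pi^2}{3(K+1)} .$$

The leading term disappears in two situations.

**Proposition 1.** Under Assumption 1:

(a) A model that reads the initial frame $u_0|_{\mathbb G_f}$ can attain risk $O(f^{-2})$.

(b) A Markovian model that reads $(\hat u(t_K,n))_{|n|\le f/2}$ can output $v$ with $\mathbb E\|v-u(T)\|_{L^2}^2=o(\Omega_f)$.

**Remark 1.** Grid sampling and Fourier truncation have the same $\omega_f$. Yet memory gains a fixed multiple of $\Omega_f$ in the first case and only $o(\Omega_f)$ in the second. Point samples lose the position of a shock inside its cell, while Fourier coefficients retain it.

**Remark 2.** The bounds also apply to rollouts. Suppose a Markovian model is $L$-Lipschitz for $\|\cdot\|_f$, and its rollout has root mean squared errors $e_j$. The triangle inequality gives $e_{K+1}+Le_K\ge\sqrt{\mathcal R_1}\asymp f^{-1/2}$, with $\mathcal R_1$ taken for the last step. By Proposition 1(a), a model with memory and the same initial frame can attain $O(f^{-1})$.

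**Remark 3.** Buitrago Ruiz et al. report FFNO errors $0.207$, $0.146$ and $0.099$ for Burgers' at $f=32$, $64$ and $128$. The products $f\cdot\text{error}^2$ are $1.37$, $1.36$ and $1.25$, in line with the $1/f$ law. This is only suggestive, since those experiments use rollouts, positive viscosity and different data.

## 5 Navier–Stokes Equation (2D): Memory with Noise and Viscosity

Consider the vorticity equation on $\mathbb T^2$:
$$\partial_tw+u\cdot\nabla w=\nu\Delta w,\qquad u=\nabla^\perp\Delta^{-1}w .$$

**Assumption 2.** Fix $s>1$, $m=s+1$, $1<b<\min(s,2)$ and $B,\eta>0$.

- The datum $w_0$ is a centered stationary Gaussian field with zero spatial mean, conditioned on $\mathcal B=\{\|w_0\|_{C^b}<B\}$. Before conditioning, its Fourier variances satisfy $\lambda_k>0$ for $k\ne0$ and $(2\pi|k|)^{2m}\lambda_k\to1$.
- The viscosity $\nu=\nu_f\ge0$ satisfies $f^2\nu_f\to\bar\nu\in[0,\infty)$.
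- The sensor $\vartheta$ is a signed measure on $\mathbb R^2$ with total mass one and finite absolute moments of all orders. The frames are
$$W_j(x)=\int w(t_j,x+hz)\,\vartheta(dz),\qquad Y_j(x)=W_j(x)+\eta h^sZ_j(x),$$
where the $Z_j(x)$ are independent standard Gaussians, independent of $w_0$.

This covers point samples, cell averages and smooth spectral filters. The scale $h^s$ is the size of the unresolved part of $w_0$. The initial spectrum in the benchmark of Li et al. (2021) has $s=3/2$.

**Definition 4 (Local interpolation problem).** Let $\Phi_t$ be the Euler flow map of $w_0$. For $a\in\mathbb T^2$, put
$$A_j=D\Phi_{t_j}(a),\qquad \Sigma_j=2\bar\nu\int_0^{t_j}D\Phi_t(a)^{-1}D\Phi_t(a)^{-T}\,dt .$$
With $Z$ a standard Gaussian vector in $\mathbb R^2$, define
$$\pi_{j,z}(\phi)=\int\mathbb E\,\phi\big(A_j^{-1}(z+z')+\Sigma_j^{1/2}Z\big)\,\vartheta(dz').$$
For offsets $U_1,\dots,U_K\in\mathbb T^2$, let
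$$V_K=\sup_{\phi\in H^m(\mathbb R^2)}\Big\{2\pi_{K+1,0}(\phi)-\|\phi\|_{\dot H^m}^2-\eta^{-2}\sum_{j\le K}\sum_{n\in\mathbb Z^2}\pi_{j,n-U_j}(\phi)^2\Big\},\tag{1}$$
where $\|\phi\|_{\dot H^{\pm m}}^2=\int(2\pi|\xi|)^{\pm2m}|\hat\phi|^2\,d\xi$.

For point samples and $\bar\nu=0$, this is the error of interpolating a self-similar Gaussian field from noisy values on $K$ shifted and deformed lattices.

**Theorem 2 (Value of memory for Navier–Stokes).** Under Assumption 2,
$$\lim_{f\to\infty}f^{2s}\,\mathcal R_K(f)=\mathbb E\,V_K ,$$
where $a,U_1,\dots,U_K$ are uniform on $\mathbb T^2$, and independent of each other and of $w_0$.

**Corollary 2.** Under Assumption 2:

(a) For point samples ($\vartheta=\delta_0$) and $\bar\nu=0$,
$$\mathbb E\,V_K\asymp K^{-s}+(\eta^2/K)^{s/(s+1)},$$
with constants depending only on $s,b,B,T$.

(b) If $\hat\vartheta$ vanishes outside $(-\frac12,\frac12)^2$, then
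$$V_K=\int_{\mathbb R^2}\frac{d_{K+1}(\xi)\,d\xi}{(2\pi|\xi|)^{2m}+\eta^{-2}\sum_{j\le K}d_j(\xi)},\qquad d_j(\xi)=|\hat\vartheta(A_j^{-T}\xi)|^2e^{-4\pi^2\xi^T\Sigma_j\xi}.$$

**Remark 4.** By (a), $K$ frames at resolution $f$ give the same risk, up to constants, as one frame at resolution $f\sqrt K$ with the same noise per sample. Both the aliasing term and the noise term obey this exchange.

**Remark 5.** Part (b) makes precise the intuition of Buitrago Ruiz et al. that memory matters when the dynamics mix resolved and unresolved modes. As $\eta\to0$, $V_K$ tends to the integral of $d_{K+1}(2\pi|\xi|)^{-2m}$ over $\{d_1=\dots=d_K=0\}$. An older frame then helps only through wavevectors that were resolved at its time, are unresolved at $t_K$, and are resolved again at $T$. If instead $t_1\uparrow T$, memory only replaces $\eta^2$ by $\eta^2/K$.

## 6 Conclusion and Future Work

We computed the leading-order value of memory for two nonlinear PDEs with Gaussian data. On a grid, past frames act as additional sensors. For shocks, this makes the gain an explicit multiple of the unresolved energy.

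The results are asymptotic, with $f\to\infty$ taken before any limit in $K$, $\eta$ or the frame spacing. They do not address finite training sets or a particular architecture. Theorem 1 is inviscid and noise-free. Theorem 2 requires positive noise, vanishing viscosity and no forcing. Fixed viscosity, and in particular the Kuramoto–Sivashinsky equation, is not covered.

## A Quantifying the Value of Memory for Conservation Laws

We use the following standard facts (Dafermos, 2016). The entropy semigroup $\mathsf E_t$ preserves order and mean, contracts $L^1$, and does not increase total variation. Oleinik's inequality $u_x\le1/(c_0t)$ gives
$$\sum_{S\in\mathcal V_j}J_S\le\frac1{c_0t_j},\qquad \mathrm{TV}(u(t))\le\frac2{c_0t}.\tag{2}$$
The Lax–Oleinik formula says that $u=\partial_x\psi$, where
$$\psi(t,x)=\min_yH_{t,x}(y),\qquad H_{t,x}(y)=\int_0^yu_0+tF^*\Big(\frac{x-y}t\Big).$$
This evolution contracts the supremum norm of differences of potentials. A minimizer satisfies $x=y+tF'(u_0(y))$, and it is the unique minimizer at all earlier points of its characteristic.

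Under Assumption 1, $u_0\in C^3$ almost surely, and every smooth function lies in the Cameron–Martin space. Call $u_0$ *regular at time $t$* if each $H_{t,x}$ has at most two minimizers, all with $H_{t,x}''>0$. Call it *regular* if this holds at every $t_j$. Put $U^f_S=\{fX_S\}$.

### A.1 Proof of Theorem 1

We use Lemma 1, which is proved afterwards. Error terms may depend on the regular datum $u_0$. They are uniform while $U^f$ stays in a compact subset of the open unit cube, which by Lemma 1(c) suffices for convergence in probability.

**Step 1: the limiting loss.** Let $u^\zeta(t_j)$ be $u(t_j)$ with each shock moved to $X_S+h\zeta_S/J_S$, continuing the adjacent smooth branches. Average $u^\zeta(T)$ over $\zeta$ uniform on $\Pi(U^f)$. As a forecast of $u(T)$, this average has loss $h(\Lambda(u_0,U^f)+o(1))$, where
$$\Lambda(u_0,U)=\sum_{S\in\mathcal V_{K+1}}J_S^2\sum_{n\in\mathbb Z}\Big(\mathbb P_\zeta\big(n<U_S+\zeta_S/J_S\big)-\mathbf 1_{n<U_S}\Big)^2 .$$
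Let $\zeta'$ be an independent copy of $\zeta$ given $U$. Integrating the term indexed by $S$ over $U_S$ gives
$$J_S\int_{\mathbb R}\big(\mathbb P_\zeta(\zeta_S>z)-\mathbf 1_{z<0}\big)^2dz=J_S\Big(\mathbb E_\zeta|\zeta_S|-\tfrac12\mathbb E_{\zeta,\zeta'}|\zeta_S-\zeta_S'|\Big).$$
Set $U'_S=U_S+\zeta_S/J_S$ for the observed shocks. Then $\Pi(U')=\Pi(U)-\zeta$, so the map $(U,\zeta,\zeta')\mapsto(U',-\zeta,\zeta'-\zeta)$ preserves the joint law. Hence $\mathbb E|\zeta_S-\zeta'_S|=\mathbb E|\zeta_S|$, and
$$\mathbb E_U\Lambda(u_0,U)=\mathcal G_K(u_0).\tag{3}$$

**Step 2: upper bound.** Flag the cells $[x,x+h]$ with $Y_1(x)-Y_1(x+h)>\sqrt h$. Given a number $\xi_a\in(0,1)$ for each flagged cell $a$, define $v_\xi$ as follows. On unflagged cells it interpolates $Y_1$ linearly. On a flagged cell it steps from $Y_1(x)$ to $Y_1(x+h)$ at $x+h\xi_a$.

Let $\Xi$ be the set of $\xi$ for which $\mathsf E_{t_j-t_1}v_\xi$ is within $\sqrt h$ of $Y_j$ at every grid point, for all $j\le K$. Output the average of $\mathsf E_{T-t_1}v_\xi$ over $\Xi$. If $\Xi$ is null, use any fixed $\xi$.

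For small $h$, the flagged cells are exactly those containing shocks. Put $\zeta_a=J_a(\xi_a-U^f_a)$. On bounded intervals, the potential of $v_\xi-u(t_1)$ is $O(h)$. Outside the flagged cells it equals, up to $O(h^2)$, a step function with jumps $h\zeta_a$.

Apply the Lax–Oleinik formula from $t_1$ to a later time $t_j$. The unperturbed minimizers are nondegenerate and stay a positive distance from the shocks at $t_1$. Near each of them, the potential is perturbed by a constant plus $O(h^2)$. So each local minimizer moves by $O(h)$, and the local minimum changes by that constant plus $O(h^2)$. The two constants on the sides of $S$ differ by $h\zeta_S$. Therefore
$$\mathsf E_{t_j-t_1}v_\xi=u^\zeta(t_j)+O(h),$$
except within $O(h^2)$ of the moved shocks.

In the coordinates $\zeta$, the set $\Xi$ thus differs from $\Pi(U^f)$ by a set of volume $o(1)$. The loss is $h(\Lambda(u_0,U^f)+o(1))$.

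To take expectations, note that $\|v_\xi-u(t_1)\|_{L^1}\le h\,\mathrm{TV}(u(t_1))$ and $\mathrm{TV}(v_\xi)\le\mathrm{TV}(u(t_1))$. By (2), the forecast error $e$ satisfies $\|e\|_{L^1}\le Ch$ and $\mathrm{TV}(e)\le C$, with $C$ deterministic. Hence
$$\sum_{x\in\mathbb G_f}|e(x)|\le f\|e\|_{L^1}+\mathrm{TV}(e)\le 2C,$$
and $f\|e\|_f^2$ is bounded. Lemma 1(c) and (3) give $\limsup f\mathcal R_K\le\mathbb E\mathcal G_K$.

**Step 3: lower bound.** Take a small $C^3$ ball $\mathcal O$ around a regular datum. For each $a\in\mathcal V_1$, choose a smooth $\varphi_a$ of integral one whose support stays compactly inside $I_a$ throughout $\mathcal O$. Write
$$u_0=g+\sum_a\theta_a\varphi_a,$$
where $\theta$ is a nondegenerate Gaussian vector independent of $g$. Let $\chi\ge0$ be bounded, continuous and supported in $\mathcal O$, and work under the measure $\chi\,d\mathbb P$.

Reveal $g$ and the cell of every shock in the first $K$ frames. These determine the frames. Indeed, between shocks the solution is transported from a neighborhood of the complement of $\bigcup_aI_a$, where $u_0$ does not depend on $\theta$. So no predictor does better than the conditional mean of $W_{K+1}$ given the revealed data.

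By Lemma 1(b), $X_a$ depends only on $\theta_a$, with derivative $1/J_a$. Every $\theta'$ compatible with the revealed data is therefore of the form $\theta+h\zeta$ with $\zeta$ bounded, and
$$X_S(\theta+h\zeta)=X_S(\theta)+h\zeta_S/J_S+o(h).$$
Where $\chi>0$, the density of $\theta$ is continuous and positive. So the conditional law of $\zeta$ is within $o(1)$, in total variation, of the uniform law on $\Pi(U^f)$. The conditional mean has loss $h(\Lambda(u_0,U^f)+o(1))$.

By Fatou's lemma, Lemma 1(c) and (3), every sequence of predictors satisfies
$$\liminf f\,\mathbb E[\chi\cdot\text{loss}]\ge\mathbb E[\chi\,\mathcal G_K].$$
Summing over a countable partition of unity on the regular set finishes the proof. ∎

**Lemma 1.**

(a) For each $t>0$, the datum $u_0$ is almost surely regular at time $t$.

(b) Regularity is an open condition on $(u_0,t)\in C^3\times(0,\infty)$. Under it there are finitely many shocks, and the solution is $C^2$ up to each side of each shock. The positions, jumps and endpoints of the intervals $I_S$ are $C^1$ functions of $(u_0,t)$, and
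$$DX_S[\varphi]=J_S^{-1}\int_{I_S}\varphi .$$

(c) As $f\to\infty$, $(u_0,U^f)$ converges in law to $(u_0,U)$. Given $u_0$, the $U_S$ for the shocks of all $K+1$ frames are independent and uniform.

*Proof.* (a) Bulinskaya's lemma states that a $C^1$ random field from an open subset of $\mathbb R^p$ to $\mathbb R^{p+1}$, with locally bounded one-point densities, almost surely has no zero (Azaïs & Wschebor, 2009).

A degenerate minimizer solves $H'=H''=H'''=0$, which is three equations in $(x,y)$. Next, two minimizers differ by at most one period, by monotonicity in $x$, and the characteristic equation excludes a difference of exactly one. So three minimizers satisfy $y_1<y_2<y_3<y_1+1$. They solve $H'(y_i)=0$ and $H(y_1)=H(y_2)=H(y_3)$, which is five equations in four unknowns. In both cases the equations are affine in $u_0$, with linearly independent linear parts, so the lemma applies.

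(b) By compactness and the implicit function theorem, $\psi$ is locally either one smooth branch or the minimum of two branches $\psi_-$ and $\psi_+$. At a shock, $\partial_x(\psi_--\psi_+)=J_S>0$ and $D(\psi_+-\psi_-)[\varphi]=\int_{I_S}\varphi$. The claims follow.

(c) An endpoint of $I_S$ is not a minimizer at any later time. So the endpoints of all the intervals, over all frames, are distinct on $\mathbb T$, and the indicators $\mathbf 1_{I_S}$ are linearly independent.

By (b), the vector $X$ of all shock positions is locally a submersion along finitely many Cameron–Martin directions. Hence $X$ has an absolutely continuous law under $\chi\,d\mathbb P$, for each $\chi$ as in Step 3. The Riemann–Lebesgue lemma gives $\mathbb E[\chi e^{2\pi ifk\cdot X}]\to0$ for every nonzero integer vector $k$. ∎

### A.2 Proof of Corollary 1

(a) Set $e_S=J_S(1-U_S)$ on $\mathcal V_1$. For $S\in\mathcal V_j$ with $2\le j\le K$, set
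$$e_S=\min\Big\{J_S(1-U_S),\ \sum_{S'\in\mathcal V_{j-1}:\,I_{S'}\subset I_S}e_{S'}\Big\}.$$
Then $\zeta_S\le e_S$ on $\Pi(U)$.

For uniform $U$ we have $\mathbb E\min(JU,x)\le(1/x+1/(2J))^{-1}$. The right side is concave and homogeneous of degree one in $(x,J)$, hence superadditive. By (2), the numbers $m_j=\mathbb E_U\sum_{S\in\mathcal V_j}e_S$ therefore satisfy
$$1/m_1\ge c_0t_1/2,\qquad 1/m_j\ge1/m_{j-1}+c_0t_j/2 .$$
The same bounds hold for $-\zeta$, so $\mathcal G_K\le m_K/(c_0T)$. This gives the upper bound.

Suppose now that there is a single shock throughout $[t_1,T]$, with jump at least $J$. Then $\Pi$ is an interval of length at least $J(\min U+1-\max U)$, where the extrema are over the $K$ observed phases. By Step 1, $\mathbb E|\zeta|=\mathbb E|\zeta-\zeta'|=\mathbb E|\Pi|/3$. Thus
$$\mathcal G_K\ge\frac{J^2}{3(K+1)},\tag{4}$$
with equality if the jump is constantly $J$.

This event has positive probability for some $J>0$. Take $F'(u_0)$ close in $C^2$ to $-A\sin2\pi x$, with $2\pi At_1>1$. For $t\in[t_1,T]$, the set $\{1+t(F'(u_0))'<0\}$ is one arc, whose length is bounded below. Every absorbed interval contains this arc, so there is exactly one shock. Its states satisfy $F'(u_-)-F'(u_+)=|I_S|/t$, which bounds the jump below.

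(b) For data regular at $T$,
$$2\pi in\,\hat u(T,n)=-\sum_SJ_Se^{-2\pi inX_S}+o(1),\tag{5}$$
and the left side is bounded by (2). In the sum defining $\Omega_f$, the cross terms are $O(f^{-2})$ by summation by parts. Hence $f\Omega_f\to\pi^{-2}\,\mathbb E\sum_SJ_S^2>0$.

As $t_1\uparrow T$, Lemma 1(b) shows that eventually no shocks are born or merge in the window, and that the jumps converge. The polytope then factors over the shocks. By the equality case of (4),
$$\mathcal G_K\to\frac{\sum_SJ_S^2}{3(K+1)} .$$
The pointwise upper bound proved in (a) justifies taking expectations. ∎

### A.3 Proof of Proposition 1

(a) The linear interpolant $v$ of the initial frame satisfies $|v-u_0|\le\varepsilon:=h^2\|u_0''\|_\infty$. By comparison,
$$|\mathsf E_Tv-u(T)|^2\le2\|u_0\|_\infty\big(\mathsf E_T(u_0+\varepsilon)-\mathsf E_T(u_0-\varepsilon)\big).$$
The right side is a stationary field with spatial mean $4\varepsilon\|u_0\|_\infty$. Its expectation at each grid point is therefore $O(h^2)$.

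(b) Let $N=\lfloor f/2\rfloor$. Let $g_N$ be the $N$-th Fejér mean of $-\partial_xu(t_K)$, divided by $N$. For regular data,
$$g_N(x)=\sum_SJ_S\Big(\frac{\sin\pi N(x-X_S)}{N\sin\pi(x-X_S)}\Big)^2+O(1/N).$$
Select the points where $g_N>N^{-1/2}$ and $g_N$ is maximal within distance $N^{-1/2}$, keeping one point from each tie within that distance. For large $N$ this gives one point $\tilde X_S$ per shock, with $N(\tilde X_S-X_S)\to0$ and $\tilde J_S:=g_N(\tilde X_S)\to J_S$. Discard all the points if $\sum\tilde J_S>2/(c_0t_K)$.

Let $v$ have the observed coefficients for $|n|\le N$, and the coefficients $-\sum_S\tilde J_Se^{-2\pi in\tilde X_S}/(2\pi in)$ for $|n|>N$. This is a bounded function. By (5) at time $t_K$,
$$N\sum_{|n|>N}|\hat v(n)-\hat u(t_K,n)|/|n|\to0$$
almost surely, and by (2) this quantity is bounded by a constant. So the potentials of $v$ and $u(t_K)$ differ in supremum norm by a random variable of mean $o(1/N)$, and this persists to time $T$.

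Finally, for a periodic function $e=\partial_x\Psi$ with $\Psi$ periodic, $\|e\|_{L^2}^2\le\|\Psi\|_\infty\mathrm{TV}(e)$. Apply this to $e=\mathsf E_{T-t_K}v-u(T)$, whose total variation is at most $4/(c_0(T-t_K))$. ∎

## B Quantifying the Value of Memory for Navier–Stokes

### B.1 Setup

We work under the unconditioned Gaussian law and insert $\mathbf 1_{\mathcal B}$. The ball $\mathcal B$ has positive probability, and its boundary is null.

Fix a small $\epsilon>0$, depending on $s$ and $b$, such that $\beta=s-\epsilon>b$ is not an integer. Put $M=f^{1-\epsilon}$ and split $w_0=\ell+r$ into the modes $|k|\le M$ and $|k|>M$. These two parts are independent. A superscript $\ell$ refers to the solution with datum $\ell$.

An event is *negligible* if its probability is $O(h^N)$ for every $N$. Let $q=\lceil m\rceil$. Gaussian tail bounds give, outside a negligible event,
$$\|w_0\|_{C^\beta}+\|r\|_{C^\beta}\le f^\epsilon,\qquad\|\ell\|_{C^q}\le M^{q-s}\log f .\tag{6}$$
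In particular $\|r\|_{C^b}\to0$ there.

Standard transport–diffusion estimates (Bahouri et al., 2011, Chapters 3 and 7) give the following, uniformly for $t\le T$, viscosities in $[0,1]$ and data of $C^b$ norm at most $B+1$:
$$\|w(t)\|_{C^\alpha}\le C_\alpha\|w_0\|_{C^\alpha}\quad(\alpha>1,\ \alpha\notin\mathbb N),\tag{7}$$
$$\|u(t)-u'(t)\|_{C^\epsilon}\le C\big(\|u_0-u_0'\|_{C^\epsilon}+|\nu-\nu'|\big).\tag{8}$$
In particular, velocities are bounded in $C^{b+1}$. For (8), note that the pressure difference solves $-\Delta(p-p')=\operatorname{div}((u-u')\cdot\nabla(u+u'))$, so no derivative is lost.

Take the velocity of any such solution, and let $\Phi_t$ be its flow. For $x\in\mathbb G_f$, put $a=\Phi_T^{-1}(x)$ and $U_j=\{f\Phi_{t_j}(a)\}$. Define $A_j$ and $\Sigma_j$ by the formulas of Definition 4. The *parameter* $p_x=(A_j,\Sigma_j,U_j)_j$ lies in a fixed compact set. We write $V(p)$ for (1).

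Let $\mathcal T_t$ be the linear transport–diffusion propagator for this velocity. It is an expectation over a backward diffusion. So the sensor reading of $\mathcal T_{t_j}g$ at $x'$ has the form
$$\int g(a+hz)\,\pi^h_{j,x'}(dz),$$
for a signed measure $\pi^h_{j,x'}$ of mass one. Since $\nu=O(h^2)$, Gronwall's inequality for the diffusion gives three properties.

- **(P1)** $|\pi^h_{j,x'}|$ has bounded moments of every order about $(\Phi_{t_j}^{-1}(x')-a)/h$. The analogous bound holds for the propagator between any two times.
- **(P2)** If $x'=\Phi_{t_j}(a)+hz$ with $z$ bounded, then $\pi^h_{j,x'}(\phi)-\pi_{j,z}(\phi)\to0$ uniformly, for each smooth $\phi$ with polynomially bounded gradient.
- **(P3)** For such $x'$, changing the velocity by $\delta\le h$ in supremum norm changes each moment by $O(\delta/h)$.

For (P2), linearize the diffusion about the trajectory of $a$. Noise entering at time $t$ is carried to time zero by $D\Phi_t(a)^{-1}$, which gives $\Sigma_j$. For (P3), use the same Brownian path for both velocities.

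Write $i=(j,n)$, $\pi_i=\pi_{j,n-U_j}$ and $\pi_*=\pi_{K+1,0}$. Finitely supported weights $c=(c_i)$ are *admissible* if $\mu_c=\pi_*-\sum c_i\pi_i$ annihilates all polynomials of degree less than $q$. Their cost is
$$Q(c)=\|\mu_c\|_{\dot H^{-m}}^2+\eta^2\sum_ic_i^2 .$$
It is finite, since $|\hat\mu_c(\xi)|\le C\min(|\xi|^q,1)$.

Let $\mathcal N=\{n\in\mathbb Z_{\ge0}^2:n_1+n_2<q\}$. On polynomials of degree less than $q$, the functional $\pi_{1,z}$ is an invertible linear map followed by evaluation at $z$. So $(\pi_{1,n-U_1})_{n\in\mathcal N}$ is a basis of the dual space. Any finitely supported weights can therefore be made admissible by a unique *correction* on $\{1\}\times\mathcal N$.

### B.2 Proof of Theorem 2

We use Lemmas 2–4, which are proved afterwards. By (8) and Lemma 3, the velocities $u$ and $u^\ell$ are within $o(h)$ of the Euler velocity of $w_0$. Their gradients are within $o(1)$, by interpolation. So Lemmas 2 and 4 give, in probability on $\mathcal B$,
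$$h^2\sum_xV(p_x^\ell)\to\mathbb E_{a,U}V_K .\tag{9}$$
Fix $\delta>0$.

**Upper bound.** By Lemma 2 and compactness, we can cover the parameter set by finitely many charts. Each chart carries weights whose corrected cost is at most $V+\delta$ throughout the chart. Perform the corrections with $\pi^h$ in place of $\pi$, and combine the results by a smooth partition of unity.

By (P1), (P2) and the convexity of $Q$, we obtain weights with these properties:

- They are bounded and have bounded support.
- They are Lipschitz functions of the parameter and of finitely many moments.
- The measure $\mu=\pi^h_*-\sum c_i\pi^h_i$ annihilates polynomials of degree less than $q$.
- Their cost is at most $V+\delta+o(1)$.

Let $\tilde c$ be the weights for the estimated velocity $\tilde u$ of Lemma 3. Forecast $W_{K+1}(x)$ by $\sum\tilde c_iY_i$, where $Y_{(j,n)}$ is the observation at $\Phi_{t_j}(a)+h(n-U_j)$ in frame $j$. Clip the forecast to the a priori range of $W_{K+1}$, so that negligible events can be ignored.

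Let $c$ be the weights for $u^\ell$. They depend only on $\ell$. By Lemma 3 and (P3), the weights that $\tilde c$ and $c$ give to each observation differ by $O(h^{s-1+\gamma})$. Both sum to one, and the observations involved are within $O(h)$ of each other. So replacing $\tilde c$ by $c$ changes the forecast by $o(h^s)$.

The function $w(t)-\mathcal T^\ell_tw_0$ solves a transport–diffusion equation with source $(u^\ell-u)\cdot\nabla w$, so it is also $o(h^s)$. Up to $o(h^s)$, the error before clipping is therefore
$$\mu\big(\ell(a+h\,\cdot)\big)+\mu\big(r(a+h\,\cdot)\big)-\eta h^s\sum_ic_iZ_i .$$
By Taylor's theorem and (6), the first term is $O(h^qM^{q-s}\log f)=o(h^s)$. Given $\ell$, the other two terms are independent and centered. Their total variance is at most
$$\sum_{k\neq0}\lambda_k|\hat\mu(hk)|^2+\eta^2h^{2s}\sum_ic_i^2\le h^{2s}\big(V(p_x^\ell)+\delta+o(1)\big).$$
Here the first sum is a Riemann sum, and $\hat\mu$ is uniformly Lipschitz and bounded by $C\min(|\xi|^q,1)$.

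The normalized errors have bounded fourth moments, so we may replace $\mathbf 1_{\mathcal B}(w_0)$ by $\mathbf 1_{\mathcal B}(\ell)$. With (9), this gives $\limsup f^{2s}\mathcal R_K\le\mathbb EV_K+\delta$.

**Lower bound.** By Lemma 2, there is a finite family of functions $\phi$, with $\hat\phi\in C_c^\infty(\mathbb R^2\setminus\{0\})$, such that at each parameter one of them attains at least $V-\delta$ in (1). For each $x$, choose $\phi$ according to $p_x^\ell$, and put
$$\varphi(y)=h^s\sum_{n\in\mathbb Z^2}\phi\big((y-a^\ell+n)/h\big).$$
Take $\varphi=0$ if $\|\ell\|_{C^b}>B+1$.

This direction depends only on $\ell$, and for large $f$ it has no modes with $|k|\le M$. Its Cameron–Martin norm satisfies $\|\varphi\|^2_{\mathrm{CM}}=\|\phi\|^2_{\dot H^m}+o(1)$. Also $\|\varphi\|_{C^b}=O(h^{s-b})\to0$.

Let $D$ denote differentiation with respect to $w_0$ in the direction $\varphi$. Then $Dw(t)=\mathcal T_t\varphi+\rho(t)$, where $\rho$ solves the transport–diffusion equation with source $-Du\cdot\nabla w$ and zero datum. The linearized velocity and vorticity equations give
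$$\|Du\|_{L^2}\le C\|\varphi\|_{H^{-1}}=O(h^{s+2}),\qquad\|\nabla Du\|_{L^4}\le C\|\varphi\|_{L^4}=O(h^{s+1/2}).$$
By Morrey's inequality on each grid cell,
$$\sum_{\text{cells}}\ \sup_{\text{cell}}|Du|^2\le C\big(h^{-2}\|Du\|_{L^2}^2+\|\nabla Du\|_{L^4}^2\big)=O(h^{2s+1}).$$
Duhamel's formula, (P1) and Schur's test then show that the squared sensor readings of $\rho$ sum to $o(h^{2s})$.

The readings of $h^{-s}\mathcal T_{t_j}\varphi$ converge by (P2). By (P1), they decay faster than any power of the distance from $\Phi_{t_j}(a^\ell)$, measured in cells. Hence, on $\mathcal B$ and outside a negligible event,
$$h^{-s}DW_{K+1}(x)=\pi_*(\phi)+o(1),\qquad h^{-2s}\sum_{j\le K}\sum_{x'}DW_j(x')^2=\sum_i\pi_i(\phi)^2+o(1).\tag{10}$$
Both left sides are bounded on all of $\mathcal B$.

Let $0\le\chi\le1$ be Lipschitz on $C^b$ and vanish outside $\mathcal B$. Let $G$ be any predictor, which we may take to be bounded. Put $e=h^{-s}\chi(w_0)\,(G-W_{K+1})(x)$. Given $\ell$, the score of $(r,Y)$ in the direction $\varphi$ is
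$$\mathcal L=-\langle r,\varphi\rangle_{\mathrm{CM}}+(\eta h^s)^{-1}\sum_{j\le K}\sum_{x'}Z_j(x')\,DW_j(x').$$
Integration by parts gives
$$\mathbb E[e\,(\chi\mathcal L+2D\chi)]=h^{-s}\,\mathbb E[\chi^2DW_{K+1}(x)].$$
It follows that
$$\mathbb Ee^2\ge2h^{-s}\,\mathbb E[\chi^2DW_{K+1}(x)]-\mathbb E(\chi\mathcal L+2D\chi)^2 .$$
Now $D\chi\to0$ uniformly, and $\chi(w_0)-\chi(\ell)\to0$ in every $L^p$ with $p<\infty$. Given $\ell$, the variable $\langle r,\varphi\rangle_{\mathrm{CM}}$ is Gaussian with variance $\|\varphi\|^2_{\mathrm{CM}}$. With (10), this yields
$$\mathbb Ee^2\ge\mathbb E\big[\chi^2\,(V(p_x^\ell)-\delta)\big]-o(1),$$
uniformly in $x$ and $G$. Average over $x$ and use (9). Then let $\chi\uparrow\mathbf 1_{\mathcal B}$ and $\delta\to0$. ∎

**Lemma 2 (Duality).** $V(p)$ is the infimum of $Q(c)$ over admissible weights. The supremum in (1) may be restricted to $\hat\phi\in C_c^\infty(\mathbb R^2\setminus\{0\})$. The function $V$ is continuous.

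*Proof.* Completing the square in $\pi_*(\phi)=\mu_c(\phi)+\sum c_i\pi_i(\phi)$ gives $V\le Q(c)$.

For the converse, consider the closure of the affine set $\{(\mu_c,c): c\text{ admissible}\}$ in $\dot H^{-m}\times\ell^2$, with the norm given by $Q$. Let $(\mu^*,c^*)$ be its element of least norm. Let $\phi$ be the inverse Fourier transform of $(2\pi|\xi|)^{-2m}\hat\mu^*$. On $|\xi|\le1$, we define this by subtracting from the exponential its Taylor polynomial of degree $q-1$.

Then $\phi=\phi_{\rm lo}+\phi_{\rm hi}$, with $\phi_{\rm hi}\in H^m$. The part $\phi_{\rm lo}$ is band-limited, has polynomial growth, and satisfies $\nabla^q\phi_{\rm lo}\in L^2$.

Orthogonality says that
$$\sum_ig_i\big(\pi_i(\phi)-\eta^2c_i^*\big)=0$$
whenever $g$ is finitely supported and $\sum g_i\pi_i$ annihilates polynomials of degree less than $q$. Add such a polynomial to $\phi_{\rm lo}$ so that $\pi_i(\phi)=\eta^2c^*_i$ on $\{1\}\times\mathcal N$. This identity then holds for every $i$. In particular, $(\pi_i(\phi))_i$ is square summable, and so is $(\pi_i(\phi_{\rm lo}))_i$.

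Now apply the Bramble–Hilbert lemma on translates of $\mathcal N$, using the finite moments to control the tails:
$$\|\phi_{\rm lo}\|_{L^2}^2\le C\Big(\|\nabla^q\phi_{\rm lo}\|_{L^2}^2+\sum_n\pi_{1,n-U_1}(\phi_{\rm lo})^2\Big)<\infty .$$
Thus $\phi\in H^m$. Orthogonality also gives
$$\inf Q=\pi_*(\phi)=\|\phi\|_{\dot H^m}^2+\eta^{-2}\sum_i\pi_i(\phi)^2,$$
so $V\ge\inf Q$.

The functional in (1) is continuous on $H^m$, and the stated test functions are dense there. For each of them, the functional is continuous in $p$, so $V$ is lower semicontinuous. The cost of fixed weights after correction is also continuous in $p$, so $V$ is upper semicontinuous. ∎

**Lemma 3 (One frame determines the velocity accurately).** There are $\gamma>0$ and a measurable function $\tilde w_0$ of $Y_1$, with $\|\tilde w_0\|_{C^b}\le B$, such that the following holds on $\mathcal B$ outside a negligible event. For $v=\tilde u$ and for $v=u^\ell$,
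$$\sup_{t\le T}\big(\|v-u\|_\infty+h\|\nabla(v-u)\|_\infty\big)\le h^{s+\gamma}.$$

*Proof.* Write $X\lessapprox h^\alpha$ for $X\le h^{\alpha-C\epsilon}$, with $C$ depending only on $s$. By (6) and (8), $\|u-u^\ell\|_\infty\lessapprox h^{s+1}$.

Choose $0<\kappa<1/4$ such that $|\hat\vartheta|\ge1/2$ on $|\xi|\le\kappa$. For $0<|k|\le\kappa f$, let $y_k$ be the discrete Fourier coefficient of $Y_1$ divided by $\hat\vartheta(-hk)$. Then $y_k-\hat w(t_1,k)$ is the sum of a Gaussian with standard deviation $O(h^{s+1})$ and the aliasing term $\mathcal A_k(w(t_1))$, where
$$\mathcal A_k(g)=\sum_{n\ne0}\frac{\hat\vartheta(-hk-n)}{\hat\vartheta(-hk)}\,\hat g(k+fn).$$
This functional is a multiple of a grid average minus a Fourier coefficient, so it is bounded by $C\|g\|_\infty$. It is also bounded by $C_\alpha f^{-\alpha}\|g\|_{H^\alpha}$ for $\alpha\ge2$.

Write $w(t_1)=w^\ell(t_1)+\mathcal T^\ell_{t_1}r+O(\|u-u^\ell\|_\infty)$, and estimate the three terms.

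- By (7), the first contributes $O(f^{-\alpha}M^{\alpha+1})$ for every $\alpha\ge2$.
- The propagator $\mathcal T^\ell_{t_1}$ is bounded on $H^2$. So, given $\ell$, the second contributes a centered Gaussian with standard deviation $O(f^{-2}M^{2-m})$.
- The third contributes $\lessapprox h^{s+1}$.

Hence $\max_k|y_k-\hat w(t_1,k)|\lessapprox h^{s+1}$.

Choose $\tilde w_0$ measurably to minimize the same maximum over the compact set of mean-zero data with $\|\cdot\|_{C^b}\le B$ and $\|\cdot\|_{C^\beta}\le f^\epsilon$. Let $d=\tilde u-u$. Summing $|k|^{-2}$ over the low modes, and using (7) on the others, gives $\|d(t_1)\|_{L^2}\lessapprox h^{s+1}$.

Use the energy identity for $d$, and split $\nabla d$ at frequency $f$:
$$\Big|\frac d{dt}\|d\|_{L^2}^2\Big|\le C\|d\|_{L^2}^2+2\nu\|\nabla d\|_{L^2}^2\le C\|d\|_{L^2}^2+h^{2s+2-C\epsilon}.$$
Gronwall's inequality in both time directions gives $\|d\|_{L^2}\lessapprox h^{s+1}$ on $[0,T]$.

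For either choice of $v$, we now have $\|v-u\|_{L^2}\lessapprox h^{s+1}$ and $\|v-u\|_{C^{\beta+1}}\lessapprox1$. Splitting at frequency $N=h^{-(s+1)/(s+2)}\le f$ gives
$$\|v-u\|_\infty+N^{-1}\|\nabla(v-u)\|_\infty\lessapprox h^{s+1/(s+2)}.$$
Take $\gamma=1/(2s+4)$ and $\epsilon$ small. ∎

**Lemma 4 (The offsets equidistribute).** For the Euler flow of almost every $w_0$, the empirical law of $(a,U_1,\dots,U_K)$ over $x\in\mathbb G_f$ converges to Lebesgue measure.

*Proof.* We first show that for fixed $a$, and integer vectors $k_1,\dots,k_{K+1}$ not all zero, almost surely
$$g(w_0):=\sum_{j\le K+1}D\Phi_{t_j}(a)^Tk_j\ne0 .\tag{11}$$

The function $g$ is real-analytic on mean-zero $C^{1/2}$. We recall the reason. For a $C^{1,1/2}$ diffeomorphism $\Phi$, let
$$\mathcal D_\Phi v=\det D\Phi\cdot\big((\operatorname{div},\operatorname{curl})(v\circ\Phi^{-1})\big)\circ\Phi .$$
By the cofactor formula, this is bilinear in $D\Phi$ and $Dv$. By Schauder theory, it is an isomorphism from mean-zero $C^{1,1/2}$ vector fields onto pairs of mean-zero $C^{1/2}$ functions. So the Euler flow solves the analytic ODE $\dot\Phi=\mathcal D_\Phi^{-1}(0,w_0)$, and depends analytically on $w_0$.

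Suppose $g=0$ with positive probability. By Fubini's theorem and analyticity, there is a datum $w_0\in C^b$ such that $g$ vanishes at $w_0$ plus any mean-zero trigonometric polynomial. By continuity, $g$ then vanishes at every mean-zero trigonometric polynomial.

Take the steady flows with stream function proportional to $\sin2\pi(x_1-a_1)\sin2\pi(x_2-a_2)$. They have $D\Phi_t(a)=\operatorname{diag}(e^{\lambda t},e^{-\lambda t})$, with $\lambda$ arbitrary. The functions $\lambda\mapsto e^{\lambda t_j}$ are linearly independent, so every $k_j$ is zero. This contradiction proves (11).

Now fix $(k_1,\dots,k_K)\ne0$ and put $\Theta=\sum_{j\le K}k_j\cdot\Phi_{t_j}\circ\Phi_T^{-1}$. By (11) and Fubini's theorem, almost surely $\nabla\Theta(x)\notin\mathbb Z^2$ for almost every $x$.

Let $\psi$ be continuous. Average the sum below over the shifts $x\mapsto x+hn$, with $n\in\{1,\dots,L\}^2$. This gives
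$$\limsup_{f\to\infty}\Big|h^2\sum_x\psi(x)e^{2\pi if\Theta(x)}\Big|\le\|\psi\|_\infty\int_{\mathbb T^2}\Big|L^{-2}\sum_ne^{2\pi in\cdot\nabla\Theta(x)}\Big|\,dx .$$
The right side tends to zero as $L\to\infty$. Weyl's criterion, together with the fact that $\Phi_T$ preserves area, finishes the proof. ∎

### B.3 Proof of Corollary 2

(a) The samples lie on $K$ independently shifted lattices, each of density one and bounded distortion. Let $N_\varrho$ be the number of samples within distance $\varrho$ of the origin. Its mean is $\pi K\varrho^2$.

Testing (1) with multiples of a bump of radius $\varrho$ gives
$$V_K\ge C^{-1}\big(\varrho^{-2s}+\eta^{-2}N_\varrho\big)^{-1}.$$
For $\varrho=(2\pi K)^{-1/2}$, we have $N_\varrho=0$ with probability at least $1/2$, which gives the term $K^{-s}$. For $\varrho=(\eta^2/K)^{1/(2m)}$, Jensen's inequality gives the other term.

For the upper bound, fix small disjoint balls around the points of $\mathcal N$. Choose them so that polynomial interpolation from any selection of one point per ball is uniformly well conditioned. Call $\varrho$ *good* if each ball, dilated by $\varrho$, contains at least half of its expected number of samples.

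At a good $\varrho$, average the interpolation weights for the origin over all selections of samples. The resulting weights are admissible, with $\sum|c_i|\le C$ and $\sum c_i^2\le C/(K\varrho^2)$. Hence
$$V_K\le Q(c)\le C\big(\varrho^{2s}+\eta^2/(K\varrho^2)\big).$$
Every $\varrho\ge C$ is good. For smaller $\varrho$, Chernoff's inequality bounds the probability of failure by $Ce^{-K\varrho^2/C}$. Let $\varrho_0=K^{-1/2}+(\eta^2/K)^{1/(2m)}$, and use the first good radius among $2^i\varrho_0$, $i\ge0$. This gives $\mathbb EV_K\le C\varrho_0^{2s}$.

(b) The function $z\mapsto\pi_{j,z}(\phi)$ has spectrum in the Nyquist square. By the sampling theorem and $\det A_j=1$,
$$\sum_n\pi_{j,n-U_j}(\phi)^2=\int d_j\,|\hat\phi|^2\,d\xi .$$
The functional in (1) is therefore diagonal in Fourier variables. Maximizing it frequency by frequency gives the formula. ∎
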